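\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\reg}{\mathrm{reg}}

\title{Audited Safety for Adversarial Online Learning\\ with Any Convex Class of Unknown Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online learning with adversarial costs and unknown constraints, both seen through noisy bandit feedback, where the player's action distribution must be feasible in every round. For linear constraints, $\Ot(\sqrt T)$ regret is attained by estimating the constraint function. We show that such estimation is unnecessary. Take any class of bounded functions on $N$ actions that contains zero and is closed under mixtures, and suppose its \emph{unconstrained, stochastic} bandit problem has regret $C\sqrt m$ at horizons $m\le T$. Given a safe action with margin $b$, we obtain $\Ot((C\sqrt{\log N}+\log N)\sqrt T/b)$ regret against an oblivious adversary, with no violation. The bound involves neither the metric entropy nor the eluder dimension of the class, and safety holds even if the constraints lie outside it. Consequences include $\Ot(d^2\sqrt T/b)$ regret for convex costs and constraints, an efficient algorithm for kernel constraints, and an extension to MDPs. Finally, an adversary who sees the current action can force $\Omega(T^{2/3})$ regret, even with one linear constraint.
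\end{abstract}

\section{Introduction}

In online learning with unknown constraints, a player repeatedly chooses an action $x_t$, pays an adversarial cost $f_t(x_t)$, and receives a noisy measurement of the constraints at $x_t$. Primal-dual methods handle general convex constraints, but they control only the cumulative violation \cite{yu}. Methods that control every round typically build a confidence set for the constraint function. In this way, Hutchinson, Chen and Alizadeh \cite{hca} obtained $\Ot(d\sqrt T)$ regret for linear constraints, with no violation either with high probability or in expectation. They proposed richer constraint models, such as Gaussian processes, and MDPs as next steps.

Confidence sets have two drawbacks for richer models. Many classes are far harder to estimate than to optimize: convex functions have metric entropy exponential in the dimension, yet they admit $\mathrm{poly}(d)\sqrt T$ bandit regret. Also, a confidence set guarantees nothing when the model is wrong.

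One could instead measure the constraint value of the action distribution currently in use. This is easy if the distribution rarely changes. Under adversarial costs it keeps changing, and it depends on the same data that would be used to measure it.

We show that the measurement can still be made, at a total cost of order $\sqrt T$. There are two ingredients. The first is that every convex class has a low-regret bandit algorithm whose distributions move no faster than a diffusion, at all time scales at once. The second is an \emph{audit} that tracks the constraint values of any such algorithm without a model, using samples that stay sealed until they are needed. We obtain the following.
\begin{itemize}
\item For any convex class on $N$ actions, finite entropy bounds play no role: $\sqrt T$ regret for unconstrained stochastic bandits implies $\sqrt T$ regret with adversarial costs and a feasible distribution in every round, up to $1/b$ and logarithms in $N$ and $T$ (Theorem~\ref{thm:main}). Safety requires only that the constraints be bounded. Here the \emph{class} is convex; its members need not be.
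\item For Lipschitz convex costs and constraints with one noisy evaluation per round, the regret is $\Ot(d^2\sqrt T/b)$ (Corollary~\ref{cor:convex}). For kernel constraints with information gain $\Gamma_T$, an efficient version has regret $\Ot(\sqrt{(1+\Gamma_T)T\log N}/b)$ (Proposition~\ref{prop:kernel}). The main theorem extends to unknown dynamics (Corollary~\ref{cor:mdp}).
\item If the adversary sees past actions, an entropy factor in one term suffices (Proposition~\ref{prop:adaptive}). If it sees the current action, $\sqrt T$ regret is impossible even in the linear model of \cite{hca} (Proposition~\ref{prop:lower}).
\end{itemize}

Our notion of safety strengthens the in-expectation guarantee of \cite{hca}. It does not give their other guarantee, feasibility of each sampled action, which is impossible for general classes (Section~\ref{sec:setup}). The algorithm for general classes comes from a minimax argument and is not efficient.

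\subsection{Overview}

Section~\ref{sec:setup} states the problem, Section~\ref{sec:alg} presents the meta-algorithm, and Section~\ref{sec:analysis} gives its guarantees. Section~\ref{sec:eff} treats kernel constraints, and Section~\ref{sec:ext} treats MDPs and stronger adversaries. The appendices contain the proofs.

\subsection{Related work}

\paragraph{OCO with Unknown Constraints}
For linear constraints, the $\Ot(T^{2/3})$ bound of \cite{ck} was improved to $\Ot(\sqrt T)$ in \cite{hca} and \cite{sy}. Our scaling of an unsafe proposal toward the safe action follows \cite{hca}. The closest general result is that of Sridharan and Yoo \cite{sy}. They keep each action feasible and observe the costs in full. Their bound involves online regression error, eluder dimension and a further complexity measure. For nonlinear convex constraints, \cite{ha24,ha25} ensure feasibility using exact multi-point or first-order feedback.

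\paragraph{Safe Action Distributions}
Feasibility of every round's distribution has been studied for linear bandits \cite{pac}, tabular MDPs \cite{liu21}, linear MDPs \cite{kit}, and tabular MDPs with adversarial costs \cite{stradi}. These works rely on confidence sets and on mixing with a safe policy. Held-out importance sampling has been used to test individual policies \cite{thomas}. The telescoping in our audit is that of multilevel Monte Carlo \cite{giles}.

\paragraph{Unconstrained Decision Making}
Without constraints, adversarial regret is controlled by information ratios and decision-estimation coefficients \cite{rvr,bdkp,lg,frss}. Liu, Wei and Zimmert \cite{lwz} extend this to fixed dynamics with adversarial costs. Lemmas~\ref{lem:scale} and~\ref{lem:design} are self-contained variants of arguments from this literature, in particular \cite{fgh}. Those works do not control how the action distribution moves over time. That control is the new content of Theorem~\ref{thm:steady}.

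\subsection{Notation}

For a function $h$ and a vector $p$ on a finite set, $h(p)=\sum_xp(x)h(x)$. We write $|p|$ for the mass of a nonnegative vector and $\Ent$ for Shannon entropy. The squared Hellinger distance $H^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$ is jointly convex and satisfies
\[
H^2\le\|p-q\|_1\le2H,\qquad H^2\le\KL(p\|q).
\]
The notation $\Ot$ hides logarithms of $T,n,1/b,1/\delta$, but not of $N$.

\section{Problem Setup}\label{sec:setup}

The action set $\X$ has $N\ge2$ elements. Continuous sets are handled by nets, since only $\log N$ enters. Costs $f_1,\dots,f_T$, with $T\ge3$, and constraints $g_1,\dots,g_n$ are unknown functions $\X\to[-1,1]$, fixed before play. In round $t$ the player chooses a distribution $\pi_t$, draws $x_t\sim\pi_t$, and observes $c_t,y_{t,1},\dots,y_{t,n}\in[-1,1]$.

\begin{assumption}[Feedback]\label{as:noise}
Given the past and $x_t$, the law of the feedback depends only on $t$ and $x_t$. The means of $c_t$ and $y_{t,i}$ are $f_t(x_t)$ and $g_i(x_t)$.
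\end{assumption}

This covers both static constraints with independent bounded noise and i.i.d.\ stochastic constraints.

\begin{assumption}[Safe action]\label{as:safe}
The player knows $x^{\mathrm s}\in\X$ and $b\in(0,1]$ with $g_i(x^{\mathrm s})\le-b$ for all $i$.
\end{assumption}

\begin{assumption}[Convex class]\label{as:class}
All $f_t$ and $g_i$ belong to a known closed convex set $\Hc\subseteq[-1,1]^\X$ that contains $0$.
\end{assumption}

The player must ensure $g_i(\pi_t)\le0$ for all $i$ and $t$ with high probability. The regret is
\[
R_T=\sum_{t=1}^T\bigl(f_t(x_t)-f_t(x^\star)\bigr),
\]
where $x^\star$ is the best action in hindsight with $\max_ig_i(x^\star)\le0$.

One cannot require $g_i(x_t)\le0$ in this generality. With two actions and $\Hc=[-1,1]^2$, the only way to learn whether the second action is feasible is to play it.

Our benchmark is a much easier problem. One unknown $h\in\Hc$ is the cost in every round, there are no constraints, and playing $x$ returns a random sign with mean $h(x)$. Let $\mathfrak B(m)$ be the minimax expected regret of this problem over $m$ rounds, and put
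\[
C_\Hc=\max\Bigl\{1,\ \max_{m\le T}\mathfrak B(m)/\sqrt m\Bigr\}.
\]

\section{Algorithm}\label{sec:alg}

\emph{Audited Safe Online Learning} (ASOL, Algorithm~\ref{alg}) runs a bandit algorithm $\A$ for one step per phase. Fix $\delta\in(0,b/(4T)]$ and set
\[
J=\lceil\log_2T\rceil+1,\quad M=3J+1,\quad K=\lceil T/M\rceil,\quad L=\log\frac{4nT}{\delta},\quad\theta=\frac b{b+2}.
\]
We add a dummy constraint $g_0=0$, with $y_{t,0}=0$ and $\hat g_{k,0}=0$.

\begin{algorithm}[t]
\caption{Audited Safe Online Learning (ASOL), stopped after round $T$}\label{alg}
\begin{algorithmic}[1]
\FOR{phases $k=1,\dots,K$}
\STATE Receive a distribution $p_k$ from $\A$.
\STATE Compute $\hat g_{k,i}$ and $w_k$ by \eqref{eq:chain}, and choose $i_k\in\arg\max_{0\le i\le n}\hat g_{k,i}$.
\STATE Set $U_k=\min\{1,\hat g_{k,i_k}+w_k\}+1/T$ and $\gamma_k=b/(b+U_k)$.
\REPEAT
\STATE With probability $\gamma_k$, play a draw from $p_k$ (an \emph{active} round). Otherwise play $x^{\mathrm s}$.
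\UNTIL{the phase has had $M$ active rounds}
\STATE Pick one active round $t$ uniformly. Send $\A$ the action $x_t$ and a random sign with mean $\theta c_t+(1-\theta)y_{t,i_k}$.
\STATE Seal the other $3J$ samples. By a fixed rule, assign a distinct one to each block $B$ with $k\in W_B$.
\STATE For each block ending at $k$, open its samples and compute \eqref{eq:block}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Details on ASOL}

\paragraph{Blocks}
A \emph{block} is an interval of phases $B=\{(a-1)2^j+1,\dots,a2^j\}\subseteq[K]$. It is a \emph{root} if $a=1$. Otherwise its predecessor $B^-$ is the last block of length $2|B|$ that ends no later than $B$. Thus $B^-$ either contains $B$ or ends just before $B$ begins. For a root, $B^-=\emptyset$.

The window $W_B=B\cup B^-$ is an interval of length at most $3|B|$ that ends with $B$. Each phase therefore lies in at most $3J$ windows, so line 9 has enough samples.

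\paragraph{Auditing a Block (line 10)}
For a set $W$ of phases, let $q_W$ be the average of $p_s$ over $s\in W$, with $q_\emptyset=0$. Define
\[
\psi_B=\frac{q_B-q_{B^-}}{q_{W_B}},\qquad v_B=\sum_xq_{W_B}(x)\psi_B(x)^2,
\]
where $0/0=0$. Let $(X_s,Y_s)$, $s\in W_B$, be the actions and constraint readings assigned to $B$. Let $\hat v_B$ be the average of $\psi_B(X_s)^2$. The algorithm computes
\begin{equation}\label{eq:block}
\hat\Delta_{B,i}=\frac1{|W_B|}\sum_{s\in W_B}\psi_B(X_s)Y_{s,i},\qquad
r_B=\frac12\Bigl(3+\frac{\hat v_B}{v_B}\Bigr)\sqrt{\frac{v_BL}{|W_B|}}.
\end{equation}
These are an estimate of $g_i(q_B-q_{B^-})$ and its confidence radius. The weights $\psi_B$ are determined after the samples are drawn. Sealing ensures that they do not depend on those samples.

\paragraph{Auditing the Proposal (line 3)}
The \emph{chain} $\mathcal C_k$ starts at the block $\{k-1\}$ and follows predecessors to a root. We put $\mathcal C_1=\emptyset$ and $p_0=0$. Since $\sum_{B\in\mathcal C_k}(q_B-q_{B^-})=p_{k-1}$, we set
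\begin{equation}\label{eq:chain}
\hat g_{k,i}=\sum_{B\in\mathcal C_k}\hat\Delta_{B,i},\qquad w_k=\|p_k-p_{k-1}\|_1+\sum_{B\in\mathcal C_k}r_B.
\end{equation}

\subsection{Requirements of the Bandit Algorithm $\A$}

\begin{definition}[Steady algorithm]\label{def:steady}
Consider a game of $K$ steps. In step $k$, $\A$ announces $p_k$. An adaptive, possibly randomized opponent then picks $h_k\in\Hc$. Finally $\A$ receives $x\sim p_k$ and a sign with mean $h_k(x)$. The \emph{roughness} of the play is
\[
S=\sum_{1\le s<k\le K}\frac{H^2(p_s,p_k)}{(k-s)^2}.
\]
We call $\A$ \emph{$(\lambda,\rho)$-steady} if, for every opponent and every $u\in\X$,
\[
\E\Bigl[\sum_{k=1}^K\bigl(h_k(p_k)-h_k(u)\bigr)+\lambda S\Bigr]\le\rho.
\]
\end{definition}

We will need both $\lambda$ and $\rho$ to be of order $\sqrt K$. Ordinary stability is insufficient, since steps of Hellinger length $K^{-1/2}$ allow $S$ to be of order $\sqrt K$.

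\section{Analysis}\label{sec:analysis}

Let $\ell=\log(NT)$. The letter $c$ denotes universal constants.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:noise} and~\ref{as:safe}, for any $\A$, ASOL satisfies $g_i(\pi_t)\le0$ for all $i,t$ with probability at least $1-\delta$. It also satisfies $\E[g_i(x_t)]\le0$ for all $i,t$. Moreover, $\A$ can be chosen so that, whenever Assumption~\ref{as:class} holds as well,
\[
\E[R_T]\le\frac{cJ^{3/2}}b\bigl(C_\Hc\sqrt\ell+J\ell\sqrt L\bigr)\sqrt T.
\]
\end{theorem}

If $\Hc$ contains the constant $-b$, the benchmark problem is a special case of ours, so no algorithm beats $\mathfrak B(T)$. When $\mathfrak B(T)$ is of order $C_\Hc\sqrt T$, the theorem therefore determines the minimax regret up to $1/b$, $\log N$ and the hidden logarithms.

The proof has three parts. The first two are proved in Appendix~\ref{app:main}.

\begin{lemma}[Cost of the audit]\label{lem:audit}
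Under Assumption~\ref{as:noise}, with probability at least $1-\delta$, we have $|\hat g_{k,i}-g_i(p_k)|\le w_k$ for all $k,i$. Furthermore,
\[
\E\sum_{k=1}^Kw_k\le18J\sqrt{LK(1+\E S)}.
\]
\end{lemma}

A block affects at most $|B|$ phases, with an error of about $\sqrt{v_B/|B|}$ in each. The variances $v_B$ at each scale sum to $O(1+S)$.

\begin{lemma}[Reduction]\label{lem:red}
Under Assumptions~\ref{as:noise}--\ref{as:class}, let $\A$ be $(\lambda,\rho)$-steady. For every $u\in\X$ with $\max_ig_i(u)\le1/T$,
\[
\E\sum_{t=1}^T\bigl(f_t(x_t)-f_t(u)\bigr)\le\frac{3M}b\Bigl(\rho+\lambda+\frac{324J^2LK}\lambda+3\Bigr).
\]
\end{lemma}

The audit identifies the most violated constraint, and $\A$ is charged for it. This charge pays for the rounds spent on the safe action.

\begin{theorem}[Steady algorithms exist]\label{thm:steady}
For every closed convex $\Hc$ and every $\lambda>0$, there is a $(\lambda,\rho)$-steady algorithm with
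\[
\rho=c\bigl(C_\Hc J\sqrt{K\ell}+\lambda J^2\ell^2\bigr).
\]
\end{theorem}

We prove this in Appendix~\ref{app:steady}. By minimax duality, we may assume a prior on the opponent and the comparator. The posterior on the comparator is a martingale, so it has small roughness. However, the map from posteriors to good exploration distributions need not be continuous.

We avoid this difficulty by looking ahead. The posterior is the conditional expectation of a process that uses future information and has only logarithmic total variation. We choose exploration distributions for that process offline, and then play their conditional expectations.

\begin{corollary}[Convex costs and constraints]\label{cor:convex}
Let the action set be a convex body in $\mathbb R^d$ of diameter $D$. Let all costs and constraints be convex and $G$-Lipschitz, with values in $[-1,1]$. Under Assumptions~\ref{as:noise} and~\ref{as:safe}, the safety guarantees of Theorem~\ref{thm:main} hold with $\E[R_T]=\Ot(d^2\sqrt T/b)$, up to logarithms of $d$ and $GD$.
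\end{corollary}

\section{An Efficient Version}\label{sec:eff}

Let $\varphi$ be the feature map of a kernel, with $\|\varphi(x)\|\le1$, and let $\Hc=\{\langle a,\varphi(\cdot)\rangle:\|a\|\le1\}$. Define
\[
\Sigma(p)=\frac IT+\sum_xp(x)\varphi(x)\varphi(x)^\top,\qquad
d_T=\max\Bigl\{1,\max_p\sum_xp(x)\|\varphi(x)\|^2_{\Sigma(p)^{-1}}\Bigr\}.
\]
Let $\zeta$ be a distribution maximizing $\log\det\Sigma(\cdot)$ on the span of the features.

Here we also allow \emph{arbitrary} bounded costs, if they are revealed in full as in \cite{hca}. In that case ASOL omits $\theta c_t$ in line 8 and also sends $\A$ the function $e_k=(\theta/M)\sum_{t\text{ active in }k}f_t$. With bandit costs in $\Hc$, put $e_k=0$.

\paragraph{The Algorithm}
Fix $\eta\le1/(12d_T)$ and $\alpha=6\eta d_T$. Let $\mu_s$ be uniform for $s\le1$. In step $k$, announce $p_k=(1-\alpha)\mu_k+\alpha\zeta$. On receiving the action $X$ and sign $Y$, set
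\begin{align}
\hat h_k(x)&=e_k(x)+Y\varphi(x)^\top\Sigma(p_k)^{-1}\varphi(X)-\|\varphi(x)\|_{\Sigma(p_k)^{-1}}/\sqrt T,\notag\\
\mu_{k+1}(x)&\propto\exp\Bigl\{\frac6{\pi^2}\Bigl(\sum_{m\ge1}\frac{\log\mu_{k+1-m}(x)}{m^2}-\eta\hat h_k(x)\Bigr)\Bigr\}.\label{eq:update}
\end{align}
Estimators of this kind are used in adversarial kernel bandits \cite{iwa,zqsj}, and mixing past weights goes back to \cite{bw}. The coefficients $m^{-2}$ are chosen so that the roughness appears as a negative term in the regret.

\begin{proposition}\label{prop:kernel}
This algorithm is $(\lambda,\rho)$-steady with
\[
\lambda=\frac1{2\eta},\qquad\rho=\frac{2J\log N}\eta+36\eta d_TK+3\sqrt{d_TK}.
\]
For suitable $\eta$, ASOL has $\E[R_T]=\Ot(\sqrt{d_TT\log N}/b)$. Also $d_T\le\max\{1,3\Gamma_T\}$, where $\Gamma_T=\max_{x_1,\dots,x_T}\log\det(I+\sum_t\varphi(x_t)\varphi(x_t)^\top)$.
\end{proposition}

After the convex program for $\zeta$, the algorithm uses $\mathrm{poly}(N,T)$ arithmetic operations. For a Mat\'ern kernel of smoothness $\nu>1/2$ on $[0,1]^d$, one has $\Gamma_T=\Ot(T^{d/(2\nu+d)})$ \cite{vkp}. On a grid of polynomial size, the regret is thus $\Ot(T^{(\nu+d)/(2\nu+d)}/b)$. This is the exponent of the lower bound for unconstrained stochastic kernel bandits \cite{sbc}.

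\section{Extensions}\label{sec:ext}

\subsection{Unknown Dynamics}

Let $\X$ be a set of policies and $\mathcal O$ a finite set of trajectories. Playing $x$ produces an observed trajectory $o\sim\mathsf T(x)$, where $\mathsf T$ is an unknown member of a known finite class $\mathcal T$. Costs and constraints are functions of the trajectory and lie in a closed convex class $\Hc\subseteq[-1,1]^{\mathcal O}$ containing $0$. Given $o$, the feedback has means $f_t(o)$ and $g_i(o)$.

Safety and regret refer to expectations over $o\sim\mathsf T(x)$, as is usual for constrained MDPs. Define $C_{\mathcal T,\Hc}$ like $C_\Hc$, from the unconstrained problem with a fixed unknown pair $(\mathsf T,h)$.

\begin{corollary}\label{cor:mdp}
If ASOL also sends the trajectory in line 8, then Theorem~\ref{thm:main} holds with $C_{\mathcal T,\Hc}$ in place of $C_\Hc$ and with $\ell=\log(N|\mathcal T|T)$. Safety does not require $\mathsf T\in\mathcal T$.
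\end{corollary}

\subsection{Stronger Adversaries}

The audit relies on the costs being independent of the sealed samples. If they are not, a model can replace the seal.

\begin{proposition}\label{prop:adaptive}
Suppose $f_t\in\Hc$ may depend on all past actions and feedback, the feedback has the stated conditional means, and Assumptions~\ref{as:safe} and~\ref{as:class} hold. Let $\mathcal N\subseteq\Hc$ be an $\varepsilon$-cover in the supremum norm. With a least-squares audit, the conclusions of Theorem~\ref{thm:main} hold for the regret against each fixed feasible action, with $L$ replaced by
\[
\beta=3T\varepsilon^2+128\log(2n|\mathcal N|/\delta).
\]
\end{proposition}

In classical OCO the cost may even be chosen after the action. The protocol of \cite{hca} makes the two choices simultaneous. This turns out to be necessary.

\begin{proposition}\label{prop:lower}
Let $T\ge8$, and let the adversary choose a linear cost after seeing $x_t\in[-1,1]^2$ and then reveal it. There are two instances, each with one affine constraint satisfying $g(0)=-1/8$, such that any algorithm with $\E\sum_tg(x_t)\le0$ on both has $\E[R_T]\ge T^{2/3}/4$ on one.
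\end{proposition}

\section{Future Work}

We do not know whether the entropy term in Proposition~\ref{prop:adaptive} is needed. It also remains open to find a steady algorithm for convex functions that runs in time polynomial in $d$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

In the analysis we let all $K$ phases finish, using $f_t=0$ and noiseless feedback for $t>T$. This does not change the regret. Since $MK\ge T$, the phases cover all $T$ rounds.

\subsection{Cost of the audit (Lemma~\ref{lem:audit})}

\paragraph{Validity}
Fix a block $B$. Condition on the whole interaction up to the opening of $B$, except for the samples assigned to $B$. Nothing in that interaction depends on these samples, because the algorithm has not read them and the feedback laws are fixed. Hence the samples are conditionally independent, with $X_s\sim p_s$, and $\psi_B$ is fixed.

If $v_B=0$, the estimate is exact. Otherwise put $A_s=\psi_B(X_s)Y_{s,i}/|W_B|$. Conditionally,
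\[
\sum_s\E A_s=g_i(q_B-q_{B^-}),\qquad\sum_sA_s^2\le\frac{\hat v_B}{|W_B|},\qquad\sum_s\E A_s^2\le\frac{v_B}{|W_B|}.
\]
For all real $z$ we have $e^{z-z^2/2}\le1+z+z^2/2$, because the derivative of $\log(1+z+z^2/2)-z+z^2/2$ has the sign of $z$. Thus, for all real $a$,
\[
\E e^{aA_s-a^2A_s^2/2}\le e^{a\E A_s+a^2\E A_s^2/2}.
\]
Multiply over $s$ and apply Markov's inequality with $a=\pm\sqrt{L|W_B|/v_B}$. This gives
\[
|\hat\Delta_{B,i}-g_i(q_B-q_{B^-})|\le r_B
\]
except with probability $2e^{-L}$. There are at most $2T$ blocks, so a union bound over $B$ and $i$ costs at most $\delta$. Summing along $\mathcal C_k$ and using $|g_i(p_k-p_{k-1})|\le\|p_k-p_{k-1}\|_1$ proves the first claim.

\paragraph{Width}
A root has $v_B=1$. For any other block, $q_B+q_{B^-}\le3q_{W_B}$, whether the two blocks are nested or adjacent. Therefore
\[
v_B\le6H^2(q_B,q_{B^-})\le\frac3{|B|^2}\sum_{s\in B,\,k\in B^-}H^2(p_s,p_k)
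\le27\sum_{\substack{s\in B,\,k\in B^-\\s\ne k}}\frac{H^2(p_s,p_k)}{(s-k)^2}.
\]
The last two steps use joint convexity and $|s-k|\le3|B|$. At a given block length, each ordered pair $(s,k)$ occurs at most once. Hence $\sum_Bv_B\le J(1+54S)$. Also $\sum_B|B|\le JK$, so
\begin{equation}\label{eq:widths}
\sum_B\sqrt{|B|v_B}\le J\sqrt{K(1+54S)},\qquad\sum_{k=1}^K\|p_k-p_{k-1}\|_1\le1+2\sqrt{KS}.
\end{equation}
A block in $\mathcal C_k$ is the last one of its length completed before phase $k$. So it lies in at most $|B|$ chains. The conditional mean of $r_B$ is $2\sqrt{v_BL/|W_B|}\le2\sqrt{v_BL/|B|}$. The second claim now follows from \eqref{eq:widths}, Jensen's inequality and $3+2\sqrt{54}<18$. \qed

\subsection{Reduction (Lemma~\ref{lem:red})}

Condition on the past at the start of phase $k$, including $p_k$. Let $\bar f_k\in\Hc$ be the conditional expectation of the average of $f_t$ over the active rounds of the phase. The action sent to $\A$ has law $p_k$. Given that it equals $x$, the sign has mean $h_k(x)$, where
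\[
h_k=\theta\bar f_k+(1-\theta)g_{i_k}\in\Hc.
\]
So $\A$ faces an opponent as in Definition~\ref{def:steady}.

The active rounds contribute $M(\bar f_k(p_k)-\bar f_k(u))$ to the expected regret. The expected number of other rounds is $M(1-\gamma_k)/\gamma_k=MU_k/b$, and each contributes at most $2$.

On the event of Lemma~\ref{lem:audit}, $U_k\le g_{i_k}(p_k)+2w_k+1/T$. In all cases, $U_k\le g_{i_k}(p_k)+2+1/T$. Since $g_{i_k}(u)\le1/T$ and $2\delta\le1/T$,
\[
\E U_k\le\E\bigl[g_{i_k}(p_k)-g_{i_k}(u)+2w_k\bigr]+3/T.
\]
Because $2/b=(1-\theta)/\theta$, the expected regret is at most
\begin{align*}
&\frac M\theta\Bigl(\E\sum_k\bigl(h_k(p_k)-h_k(u)\bigr)+2\,\E\sum_kw_k+3\Bigr)\\
&\qquad\le\frac M\theta\Bigl(\rho-\lambda\E S+36J\sqrt{LK(1+\E S)}+3\Bigr).
\end{align*}
Finally, $36J\sqrt{LK(1+\E S)}\le\lambda(1+\E S)+324J^2LK/\lambda$ and $1/\theta\le3/b$. \qed

\subsection{Completing the proof}

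On the event of Lemma~\ref{lem:audit}, $g_i(p_k)\le U_k-1/T$ for every $i$. Since $\gamma_k\ge b/3$, each round of phase $k$ satisfies
\[
g_i(\pi_t)\le\gamma_k(U_k-1/T)-(1-\gamma_k)b=-\gamma_k/T\le-b/(3T).
\]
Consequently $\E[g_i(x_t)]\le-(1-\delta)b/(3T)+\delta\le0$. Assumption~\ref{as:class} was not used.

For the regret, apply Theorem~\ref{thm:steady} with $\lambda=\sqrt{LK}/\ell$, and then Lemma~\ref{lem:red}. The stated bound follows because $M\sqrt K\le c\sqrt{JT}$. \qed

\section{Proof of Theorem~\ref{thm:steady}}\label{app:steady}

We prove a more general statement, which also covers unknown dynamics. Let $\Omega$ be a finite set of observations, each with a known loss in $[-1,1]$. A \emph{model} is a map $P:\X\to\Delta(\Omega)$, and $h_P(x)$ is its mean loss at $x$. Let $\Pc_1,\dots,\Pc_Q$ be compact convex sets of models. Let $C\ge1$ be such that, for every $m\le T$, some algorithm has expected $m$-round regret at most $C\sqrt m$ on each fixed model in $\bigcup_a\Pc_a$.

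In Definition~\ref{def:steady}, the opponent now commits to an index $a$ and picks models $P_k\in\Pc_a$. The algorithm receives $x\sim p_k$ and an observation from $P_k(x)$. We prove the bound with this $C$ and with $\ell=\log(NQT)$. Theorem~\ref{thm:steady} is the case $Q=1$, $\Omega=\{\pm1\}$.

Write $\phi=(a,u)\in\Phi=[Q]\times\X$ for the index and the comparator, with $\Pc_\phi=\Pc_a$ and $u_\phi=u$.

\subsection{Exploration designs}

\begin{lemma}\label{lem:scale}
Let $\bar P$ be any model, $\underline h=\min_xh_{\bar P}(x)$, and $m\le T$. There is a distribution $z_m$ with $h_{\bar P}(z_m)\le\underline h+8C/\sqrt m$ such that
\[
\sum_xz_m(x)H^2(P(x),\bar P(x))\ge\frac1{16m}
\]
for every $P\in\bigcup_a\Pc_a$ with $\min h_P\le\underline h-6C/\sqrt m$.
\end{lemma}

\begin{proof}
Put $\Delta=6C/\sqrt m$ and run the algorithm for horizon $m$. Let $\tau$ be the first time with
\[
\sum_{s\le\tau}\bigl(h_{\bar P}(x_s)-\underline h+\Delta\bigr)\ge m\Delta.
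\]
Each term is at least $\Delta$, so $\tau\le m$. Replace the actions after time $\tau$ by a minimizer of $h_{\bar P}$. Let $z_m$ be the expected empirical distribution of the $m$ actions under $\bar P$. Then $h_{\bar P}(z_m)-\underline h\le\Delta+2/m\le8C/\sqrt m$.

Fix $P$ as in the statement, and write $H_s=H(P(x_s),\bar P(x_s))$. Under $P$, Markov's inequality gives $\sum_{s\le\tau}(h_P(x_s)-\min h_P)\le4C\sqrt m$ with probability at least $3/4$. On that event,
\[
2\sum_{s\le\tau}H_s\ge\sum_{s\le\tau}(h_{\bar P}-h_P)(x_s)\ge m\Delta-4C\sqrt m\ge2\sqrt m.
\]
By Cauchy--Schwarz, the event $E=\{\sum_{s\le\tau}H_s^2>1/4\}$ has probability at least $3/4$ under $P$.

Stop the experiment at time $\tau$ or when the running sum of $H_s^2$ first exceeds $1/4$, whichever comes first. Stop after that round's action and before its observation. The stopped transcript determines $E$, and its observations always have $\sum H_s^2\le1/4$.

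One observation has Hellinger affinity $1-H_s^2/2$. By backward induction, a continuation with remaining budget $v$ has affinity at least $1-v/2$. The laws of the stopped transcript under $P$ and $\bar P$ thus have $H^2\le1/4$, and total variation distance at most $1/2$. So $E$ has probability at least $1/4$ under $\bar P$. This gives $\E_{\bar P}\sum_{s\le\tau}H_s^2\ge1/16$.
\end{proof}

A \emph{scenario} $\sigma$ consists of an arbitrary model $\bar P$ and models $P_\phi\in\Pc_\phi$ for all $\phi$. For nonnegative vectors $\nu$ on $\Phi$ and $z$ on $\X$, define
\begin{align*}
\reg_\sigma(\nu,z)&=h_{\bar P}(z)-\sum_\phi\nu(\phi)h_{P_\phi}(u_\phi),\\
I_\sigma(\nu,z)&=\sum_{\phi,x}\nu(\phi)z(x)H^2(P_\phi(x),\bar P(x)).
\end{align*}
The first is linear in the pair $(\nu,z)$. The second is bilinear with nonnegative coefficients.

\begin{lemma}\label{lem:design}
Fix $\Lambda>0$. For each $\nu\ge0$ there is $z=z(\nu)\ge0$ with $|z|=|\nu|$ such that, for every scenario,
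\[
\reg_\sigma(\nu,z)\le\frac{12C|\nu|}{\sqrt T}+\frac{1600C^2J}\Lambda+\Lambda I_\sigma(\nu,z).
\]
\end{lemma}

\begin{proof}
The function $\reg_\sigma-\Lambda I_\sigma$ is continuous, affine in $z$ and concave in $\sigma$. Both variables range over compact convex sets. By the minimax theorem, it suffices to find $z$ for a given $\sigma$.

Let $G_\phi=\underline h-h_{P_\phi}(u_\phi)\le2$. For $0\le j\le\lfloor\log_4T\rfloor$, let $\alpha_j$ be the $\nu$-mass of those $\phi$ with $6C2^{-j}<G_\phi\le12C2^{-j}$. All remaining $\phi$ have $G_\phi\le12C/\sqrt T$. Take $z=\sum_j\alpha_jz_{4^j}$, and put the remaining mass on a minimizer of $h_{\bar P}$. Lemma~\ref{lem:scale} gives
\[
\reg_\sigma\le\frac{12C|\nu|}{\sqrt T}+20C\sum_j\alpha_j2^{-j},\qquad I_\sigma\ge\frac1{16}\sum_j\alpha_j^24^{-j}.
\]
By Cauchy--Schwarz, $20C\sum_j\alpha_j2^{-j}\le80C\sqrt{JI_\sigma}\le1600C^2J/\Lambda+\Lambda I_\sigma$.
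\end{proof}

From now on, $\Lambda=CJ\sqrt{K/\ell}$ and $\xi=1/(K(1+36\Lambda))$, and we fix a choice of $z(\cdot)$.

\subsection{A finite Bayesian game}

We restrict the algorithm in two ways. First, it announces only distributions from a finite $(\xi/2)$-net of $\Delta(\X)$ in the $1$-norm.

Second, it encodes each observation as a bit string of fixed length, flips each bit independently with probability $1/4$, and keeps only the result. Write $\tilde q$ for the law of this string when the observation has law $q$. A long enough repetition code has decoding error at most $\xi/16$. Data processing and the triangle inequality then give
\begin{equation}\label{eq:code}
H^2(q,q')\le2H^2(\tilde q,\tilde q')+\xi\qquad\text{for all }q,q'\in\Delta(\Omega).
\end{equation}
The purpose of this encoding is to make posteriors move in bounded multiplicative steps.

A history lists the past announcements, actions and strings. A pure opponent consists of $\phi$ and a map from the history and $p_k$ to $\Pc_\phi$. The payoff is the expectation in Definition~\ref{def:steady}. It is bounded, and the algorithm has finitely many pure strategies. By the minimax theorem, it suffices to attain payoff $\rho$ against each finitely supported prior on pure opponents.

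The resulting mixed strategy can be implemented with fresh randomization at each history, by Kuhn's theorem. It then also handles opponents with randomness or extra information. Indeed, replace $P_k$ by its conditional mean given the history and $p_k$. This stays in $\Pc_\phi$ and changes neither the law of the history nor the payoff.

Fix a prior, and discard values of $\phi$ with prior mass zero. Let $\F_k$ be the history before step $k$, and $\mu_k$ the posterior of $\phi$ given $\F_k$. Reveal the bits one at a time, and let $\mu^\tau$ be the posterior after $\tau$ bits in total. Announcements and actions do not change the posterior. As a function of the history, the posterior does not depend on the algorithm's strategy.

Each bit value has conditional probability in $[1/4,3/4]$, with or without conditioning on $\phi$. Hence $\mu^\tau(\phi)$ is a positive martingale with $\mu^{\tau+1}(\phi)\le3\mu^\tau(\phi)$.

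\subsection{Looking ahead}

For each $\phi$ separately, put $\tau_0=0$. Let $\tau_{r+1}$ be the first time after $\tau_r$ at which $\mu^\tau(\phi)/\mu^{\tau_r}(\phi)\notin(1/2,2)$, or the end of the game if there is none. The $r$th \emph{epoch} of $\phi$ is the interval of steps that begin at a bit count in $[\tau_r,\tau_{r+1})$. It may be empty. Its \emph{weight} is $\mu^{\tau_{r+1}}(\phi)$, the posterior at its end.

Let $\nu_k(\phi)$ be the weight of the epoch containing step $k$. Under any strategy,
\begin{equation}\label{eq:look}
\E[\nu_k\mid\F_k]=\mu_k,\qquad\nu_k\le12\mu_k.
\end{equation}
The identity is optional stopping. The inequality follows from $\mu^{\tau_{r+1}}(\phi)\le6\mu^{\tau_r}(\phi)\le12\mu_k(\phi)$.

We claim that the expected total weight of all epochs is at most $7\ell$. The function $\chi(y)=y\log y-y+1$ is nonnegative, and $y\le6\chi(y)$ for $y\notin(1/2,2)$. Let $v$ and $v'$ be the posterior values at the two ends of an epoch. If the epoch ends by leaving the interval, then $v'\le6v\chi(v'/v)$. Moreover,
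\[
\E[v\chi(v'/v)]=\E[v'\log v'-v\log v].
\]
Summed over all epochs and all $\phi$, this telescopes to at most $\Ent(\mu_1)\le\ell$. The other epochs end with the game, so their weights sum to at most $1$. This proves the claim.

Split each epoch into at most $2J$ disjoint dyadic blocks. If $B$ is one of the blocks of an epoch of $\phi$, let $\nu_B(\phi)$ be the weight of that epoch. Otherwise let $\nu_B(\phi)=0$. Then $\nu_k=\sum_{B\ni k}\nu_B$. Define
\[
Z_k=\sum_{B\ni k}z(\nu_B),\qquad V=\sum_{k<K}\|Z_{k+1}-Z_k\|_1.
\]
Each block enters and leaves the first sum at most once, so
\begin{equation}\label{eq:var}
\E V\le2\,\E\sum_B|\nu_B|\le28J\ell.
\end{equation}
Since $|Z_k|=|\nu_k|$, the vector $\bar p_k=\E[Z_k\mid\F_k]$ is a probability distribution.

Apply Lemma~\ref{lem:design} to the at most $J$ blocks containing $k$, and note that
\[
\sum_{B\ni k}I_\sigma(\nu_B,z(\nu_B))\le I_\sigma(\nu_k,Z_k)\le12I_\sigma(\mu_k,Z_k).
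\]
Take expectations given $\F_k$ and use \eqref{eq:look}. At every history and for every scenario,
\begin{equation}\label{eq:valid}
\reg_\sigma(\mu_k,\bar p_k)\le\frac{12C}{\sqrt T}+\frac{1600C^2J^2}\Lambda+12\Lambda I_\sigma(\mu_k,\bar p_k).
\end{equation}

\subsection{The strategy}

We would like to announce $\bar p_k$, but it depends on the current and future play. We resolve this with a fixed point, as in calibration \cite{kf}. For $q\in\Delta(\X)$, let $\kappa_q$ be the distribution on the net with $\kappa_q(p)\propto(\xi-\|p-q\|_1)_+$. It is continuous in $q$.

Each $Z_k$ is a function of the complete history that does not depend on the strategy. Define the strategy backward from step $K$. At a history before step $k$, with later play already defined, let $F(p)$ be the conditional expectation of $Z_k$ if $p$ is announced. By \eqref{eq:look}, $F(p)\in\Delta(\X)$. Brouwer's theorem gives $q$ with
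\[
q=\sum_p\kappa_q(p)F(p).
\]
Announce $p_k\sim\kappa_q$. Then $\bar p_k=q$, and so $\|p_k-\bar p_k\|_1\le\xi$ always.

\subsection{Regret}

Given $\F_k$ and $p_k$, take the scenario
\[
P_\phi=\E[P_k\mid\F_k,p_k,\phi],\qquad\bar P=\sum_\phi\mu_k(\phi)P_\phi.
\]
Convexity ensures $P_\phi\in\Pc_\phi$. The conditional expected regret of step $k$ is $\reg_\sigma(\mu_k,p_k)$. The information that this step gives about $\phi$ is
\[
\iota_k=\sum_{\phi,x}\mu_k(\phi)p_k(x)\,\KL\bigl(\tilde P_\phi(x)\,\big\|\,\tilde{\bar P}(x)\bigr).
\]
The chain rule gives $\E\sum_k\iota_k\le\ell$, and \eqref{eq:code} gives $I_\sigma(\mu_k,p_k)\le2\iota_k+\xi$. Replacing $\bar p_k$ by $p_k$ changes $\reg_\sigma$ by at most $\xi$ and $I_\sigma$ by at most $2\xi$. Summing \eqref{eq:valid}, the expected regret is at most
\[
12C\sqrt K+\frac{1600C^2J^2K}\Lambda+24\Lambda\ell+K\xi(1+36\Lambda)\le cCJ\sqrt{K\ell}.
\]

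\subsection{Roughness}

Fix $s<k$. Put $q=\E[\bar p_k\mid\F_s]=\E[Z_k\mid\F_s]$ and $\epsilon=\|q-\bar p_s\|_1$. Then $\E\epsilon\le\E\|Z_k-Z_s\|_1$, and
\[
\E[H^2(\bar p_k,q)\mid\F_s]\le\E[\KL(\bar p_k\|q)\mid\F_s]=\Ent(q)-\E[\Ent(\bar p_k)\mid\F_s].
\]
The binary entropy of $a$ is at most $a\log T+1/T$, by comparison with the Bernoulli law of mean $1/(T+1)$. Fano's inequality for a maximal coupling of $q$ and $\bar p_s$ therefore gives
\[
\Ent(q)\le\Ent(\bar p_s)+\epsilon\ell/2+1/T.
\]
Since $H^2(\bar p_s,\bar p_k)\le2\epsilon+2H^2(\bar p_k,q)$, we obtain
\[
\E H^2(\bar p_s,\bar p_k)\le2\,\E[\Ent(\bar p_s)-\Ent(\bar p_k)]+(\ell+2)\,\E\|Z_k-Z_s\|_1+2/T.
\]
Sum this over the pairs with $k-s=m$. The entropy differences telescope to at most $m\ell$, and the distances sum to at most $mV$. Also $H^2(p_s,p_k)\le3H^2(\bar p_s,\bar p_k)+6\xi$. With \eqref{eq:var}, this yields
\[
\E\sum_{s=1}^{K-m}H^2(p_s,p_{s+m})\le cJ\ell^2m.
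\]
Dividing by $m^2$ and summing over $m$ gives $\E S\le cJ^2\ell^2$. Together with the regret bound, this proves the theorem. \qed

\section{Proof of Proposition~\ref{prop:kernel}}

\paragraph{The estimator}
Write $h_k=\E[e_k]+\langle a_k,\varphi\rangle$ with $\|a_k\|\le1$, where expectations are conditional on the start of step $k$. Let $s_k(x)=\|\varphi(x)\|_{\Sigma(p_k)^{-1}}\le\sqrt T$.

First-order optimality of $\zeta$ gives $\|\varphi(x)\|^2_{\Sigma(\zeta)^{-1}}\le d_T$ for all $x$. Since $\Sigma(p_k)\succeq\alpha\Sigma(\zeta)$, we get $s_k^2\le d_T/\alpha$. Hence $|\hat h_k|\le2+d_T/\alpha\le1/(2\eta)$.

The middle term of $\hat h_k(x)$ has mean $\langle a_k,\varphi(x)\rangle-\varphi(x)^\top\Sigma(p_k)^{-1}a_k/T$. Its bias is thus at most $s_k(x)/\sqrt T$, and its second moment is at most $s_k(x)^2$. Also $\mu_k\le2p_k$, so $\sum_x\mu_k(x)s_k(x)^2\le2d_T$. It follows that
\begin{gather*}
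\E\hat h_k(u)\le h_k(u),\qquad\E\,\hat h_k^2(\mu_k)\le12d_T,\\
h_k(p_k)\le\E\hat h_k(\mu_k)+2\alpha+3\sqrt{d_T/T},
\end{gather*}
where $\hat h_k^2(\mu_k)=\sum_x\mu_k(x)\hat h_k(x)^2$.

\paragraph{The update}
By \eqref{eq:update}, the function $\eta\hat h_k+\sum_mm^{-2}\log(\mu_{k+1}/\mu_{k+1-m})$ is constant on $\X$. Equate its mean under $\mu_{k+1}$ with its value at $u$. With $D_s=-\log\mu_s(u)\ge0$, this gives
\[
\eta\bigl(\hat h_k(\mu_{k+1})-\hat h_k(u)\bigr)+\sum_{m\ge1}\frac{\KL(\mu_{k+1}\|\mu_{k+1-m})}{m^2}=\sum_{m\ge1}\frac{D_{k+1-m}-D_{k+1}}{m^2}.
\]
Sum over $k\le K$. Each $D_s$ with $s\ge2$ has a nonpositive total coefficient. The right side is therefore at most $\log N\sum_{k\le K}\sum_{m\ge k}m^{-2}\le2J\log N$.

The variational formula for $\KL$, with $e^{-z}\le1-z+z^2$ for $|z|\le1$, gives
\[
\eta\bigl(\hat h_k(\mu_k)-\hat h_k(\mu_{k+1})\bigr)\le\tfrac12\KL(\mu_{k+1}\|\mu_k)+2\eta^2\hat h_k^2(\mu_k).
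\]
Since $H^2(p_s,p_k)\le H^2(\mu_s,\mu_k)\le\KL(\mu_k\|\mu_s)$, we conclude that
\[
\sum_k\bigl(\hat h_k(\mu_k)-\hat h_k(u)\bigr)+\frac S{2\eta}\le\frac{2J\log N}\eta+2\eta\sum_k\hat h_k^2(\mu_k).
\]
Taking expectations gives the stated $(\lambda,\rho)$.

The proof of Lemma~\ref{lem:red} applies with either kind of cost feedback, since $h_k$ is the same. Choose $\eta=\min\{\sqrt{\log N/(d_TK)},\,1/(12d_T)\}$. If the first value is the smaller, the lemma gives the regret bound. Otherwise $K\le144d_T\log N$, and the bound follows from $R_T\le2T$.

\paragraph{Information gain}
Let $V_t=I+\sum_{s\le t}\varphi(x_s)\varphi(x_s)^\top$, where $x_t$ maximizes $\|\varphi(x)\|_{V_{t-1}^{-1}}$. Since $z\le2\log(1+z)$ on $[0,1]$, the squared maxima sum to at most $2\Gamma_T$. They are nonincreasing, so $\max_x\|\varphi(x)\|^2_{V_T^{-1}}\le2\Gamma_T/T$. For $A=T\Sigma(p)-I$, the sum in the definition of $d_T$ equals
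\[
\operatorname{tr}\bigl(A(I+A)^{-1}\bigr)\le\log\det(V_T+A)\le\log\det V_T+\operatorname{tr}(V_T^{-1}A)\le3\Gamma_T.
\]
This completes the proof. \qed

\section{Remaining Proofs}

\subsection{Proof of Corollary~\ref{cor:convex}}

Let $\X$ be a $1/(GT^2)$-net containing $x^{\mathrm s}$, so that $\log N=\Ot(d)$. Let $\Hc$ consist of the restrictions to $\X$ of the functions in the statement.

Bakhtiari et al.\ \cite[Theorem 1 and the discussion after it]{bjlr} attain regret $\Ot(d^{3/2}\sqrt m)$ for bounded convex losses on any convex body, with subgaussian noise. Round the actions of that algorithm to $\X$. This changes each loss, and the law of each sign, by at most $T^{-2}$. The expected regret then changes by $O(1)$ for $m\le T$. Hence $C_\Hc=\Ot(d^{3/2})$.

The net point nearest to $x^\star$ is an admissible $u$ in Lemma~\ref{lem:red}. Its total cost exceeds that of $x^\star$ by at most $1$. \qed

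\subsection{Proof of Corollary~\ref{cor:mdp}}

Take $\Omega=\mathcal O\times\{\pm1\}$, with the sign as the loss. For each $\mathsf T\in\mathcal T$, the models obtained as $h$ ranges over $\Hc$ form a compact convex set. Appendix~\ref{app:steady} applies with $Q=|\mathcal T|$. In Lemma~\ref{lem:red}, the observation sent to $\A$ follows the model $(\mathsf T,h_k)$. The audit uses only the mean of $y_{t,i}$ given the policy, so Appendix~\ref{app:main} is otherwise unchanged. \qed

\subsection{Proof of Proposition~\ref{prop:adaptive}}

Only Lemma~\ref{lem:audit} used that the costs and feedback laws are fixed in advance. We prove a replacement for it.

Let $(X_s,Y_s)$ be the first active sample of phase $s$. For $g'\in\mathcal N$, put
\[
A_s=(g'(X_s)-Y_{s,i})^2-(g_i(X_s)-Y_{s,i})^2.
\]
Then $|A_s|\le4$. Its conditional mean is $d_s(g')=\sum_xp_s(x)(g'(x)-g_i(x))^2$, and its conditional second moment is at most $16d_s(g')$. Apply Ville's inequality to the exponential supermartingales with parameters $\pm1/32$. With probability at least $1-\delta$, for all $k,i,g'$,
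\[
\Bigl|\sum_{s<k}\bigl(A_s-d_s(g')\bigr)\Bigr|\le\frac12\sum_{s<k}d_s(g')+32\log\frac{2n|\mathcal N|}\delta.
\]
Let $\tilde g_{k,i}$ be the least-squares fit in $\mathcal N$ to the samples with $s<k$. Comparing it with the member of $\mathcal N$ nearest to $g_i$ gives $\sum_{s<k}d_s(\tilde g_{k,i})\le\beta$. By Cauchy--Schwarz, each $B\in\mathcal C_k$ satisfies
\[
|(\tilde g_{k,i}-g_i)(q_B-q_{B^-})|\le\sqrt{v_B\beta/|W_B|}.
\]
We may therefore use
\[
\hat g_{k,i}=\tilde g_{k,i}(p_k),\qquad w_k=2\|p_k-p_{k-1}\|_1+\sum_{B\in\mathcal C_k}\sqrt{v_B\beta/|W_B|}.
\]
By \eqref{eq:widths}, Lemma~\ref{lem:audit} holds with $\beta$ in place of $L$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $\varepsilon=T^{-1/3}\le1/2$. For $s=\pm1$, the constraint is
\[
g(x)=(x_2-s\varepsilon x_1-1/2)/4,
\]
and the feedback is a sign with this mean. The adversary plays $f_t(x)=(\sigma_tx_1-x_2)/2$, where $\sigma_t$ is the sign of $x_{t,1}$. Put $Z=\sum_t\sigma_t$ and $A_s=\E_s\sum_t|x_{t,1}|$.

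The constraint guarantee gives $2\,\E_s\sum_tf_t(x_t)\ge(1-\varepsilon)A_s-T/2$. The points $(v,1/2+s\varepsilon v)$, $v=\pm1$, are feasible. Twice the total cost of the better one is $-|Z-s\varepsilon T|-T/2$. Hence
\[
2\,\E_sR_T\ge A_s/2+\E_s|Z-s\varepsilon T|.
\]
If $A_+\ge\varepsilon^{-2}$, we are done.

Otherwise, note that $|g|\le1/2$, so the divergence between the two laws of the transcript is at most $\varepsilon^2A_+/3<1/3$. By Pinsker's inequality, their total variation distance is below $1/2$. Since $|Z-\varepsilon T|+|Z+\varepsilon T|\ge2\varepsilon T$,
\[
\E_+|Z-\varepsilon T|+\E_-|Z+\varepsilon T|\ge\varepsilon T.
\]
One of the two instances thus has expected regret at least $\varepsilon T/4=T^{2/3}/4$. \qed

\end{document}
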